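\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multi-agent scenario optimization with private data via adaptive sampling: square-root savings and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ agents that must agree on a decision in $\R^n$. Each agent has its own uncertain convex constraint, known through private scenarios, and the robust program is assumed feasible. The decision should cost no more than the robust optimum and violate each agent's constraint with probability at most $\eps$. If sample sizes are fixed in advance, order $mn/\eps$ scenarios are necessary. We show that far fewer suffice when agents sample adaptively, even if their constraints are unrelated. Up to logarithmic factors, the expected total is $(n^2+m)/\eps$ for arbitrary closed convex constraints. It is $(n\sqrt m+m)/\eps$ for convex constraints described by polynomial inequalities, whose number and degree enter only logarithmically. Neither result needs an interior point or a condition number. We also prove that, for arbitrary convex constraints, every scheme needs order $(n\sqrt m+m)/\eps$ scenarios in the worst case, so a bound additive in $n$ and $m$ is impossible. The lower bound uses constraints of very large description length, and does not establish optimality within the polynomial class. All results concern numbers of scenarios, not computation.
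\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} scenario approach replaces an uncertain constraint by finitely many samples of it. For a convex program in $n$ variables, order $n/\eps$ samples give a solution that is violated with probability at most $\eps$ \cite{CC06,CG08}. Margellos, Falsone, Garatti and Prandini \cite{MFGP} brought this method to networks in which every agent has a different constraint and a private set of scenarios. They solved the sampled program by distributed proximal minimization, and explained how to size the agents' data sets.

In that scheme every agent collects at least as much data, in order of magnitude, as it would need alone. Yet the solution has at most $n$ support constraints in the whole network, so the average agent contributes only $n/m$ of them. This suggests that an agent should need less data as the network grows. The obstacle is that nobody knows beforehand which agents will shape the solution, and the answer changes as scenarios are added. We study how much can be saved.

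\subsection{Contributions of this work}
We require a violation probability of at most $\eps$ for each agent individually, and count the scenarios drawn by the whole network. With sample sizes fixed in advance, the count is $\Omega(mn/\eps)$ already for linear programs (Proposition~\ref{prop:basic}). For robustly feasible programs with closed convex constraints, we prove the following about the expected count under adaptive sampling.
\begin{enumerate}
\item A local doubling rule needs $\widetilde O((n^2+m)/\eps)$ scenarios (Theorem~\ref{thm:general}). For $m\ge n^2$ this is optimal up to logarithms, and the average agent draws $\widetilde O(1/\eps)$ scenarios.
\item If the constraints are also described by polynomial inequalities, $\widetilde O((n\sqrt m+m)/\eps)$ scenarios suffice (Theorem~\ref{thm:main}). This is the main result. It covers linear, second-order cone and semidefinite programs. For $m\le n^2$ it divides the average data per agent by $\sqrt m$, up to logarithms.
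\item For arbitrary convex constraints, no scheme can do better than $\Omega((n\sqrt m+m)/\eps)$, even a centralized one with unlimited computation (Theorem~\ref{thm:lower}).
\end{enumerate}

The main result rests on the following observation. A scenario solution may overfit the data of a few agents. However, among the convex combinations of about $\sqrt m$ suitably generated solutions, there is one that overfits nobody. We prove this by a topological argument. We then locate the combination with few additional scenarios, using convexity of its weights in the max-times sense.

\subsection{Related work}
Programs with several chance constraints, each sampled separately, are studied in \cite{SFM13,KML14}, and their multi-agent form in \cite{MFGP,FMPG20}. The most advanced certificates that we know are those of Garatti et al.\ \cite{GFMCCP26}. They treat the individual risks collectively and bound the joint risk uniformly in $m$. In all these works the sample sizes are set beforehand, so the $mn/\eps$ lower bound applies to any a priori guarantee derived from them.

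The closest question is that of collaborative learning \cite{BHPQ17,CZZ18,NZ18}. There, $\widetilde O((d+m)/\eps)$ adaptively allocated samples suffice for $m$ distributions and a class of VC dimension $d$. The output is a majority vote of classifiers, which generally lies outside the class. Agents that must implement one decision cannot use such a vote. Helly's theorem has been used to replace a vote by a single hypothesis \cite{KLMY19,BHMZ20}, and Theorem~\ref{thm:general} uses the same device.

Several other ingredients are borrowed. Doubling the weight of violated constraints is due to Clarkson \cite{Cla95}. Testing candidates on validation scenarios is standard in sequential randomized design \cite{Ois07,CDTVW16}. Convex hulls of scenario solutions appear in \cite{GZMGL16}, and uniform bounds for polynomial constraints in \cite{ATC09}. The array of agents in our lower bound was suggested by the pointer functions of \cite{GPW15}. Cutting-plane methods such as \cite{Ois07} offer another route to small samples, but their bounds depend on the volume of the feasible set. The bounds below hold even if that set is a single point. Table~\ref{tab} summarizes the comparison.

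\begin{table}[t]
\centering
\caption{Total number of scenarios, multiplied by $\eps$, up to logarithmic factors.}
\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Sample sizes & Convex constraints & Upper & Lower\\ \hline\hline
fixed \cite{SFM13,MFGP,GFMCCP26} & linear or arbitrary & $mn$ & $mn$\\ \hline
adaptive (here) & arbitrary & $n^2+m$ & $n\sqrt m+m$\\ \hline
adaptive (here) & polynomial & $n\sqrt m+m$ & $n+m$\\ \hline
\end{tabular}
\end{table}

\subsection{Structure of the paper}
Section~\ref{sec:setup} describes the problem and the algorithm, and states the upper bounds. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:concl} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\subsection*{Notation}
$\R_+$ is the set of non-negative reals, and $\co$ denotes the convex hull. Maxima of vectors are taken componentwise. The length of a list $S$ is $|S|$. Logarithms are natural unless indicated. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides a fixed power of the logarithm in \eqref{eq:Lambda}. As is customary in scenario theory, measurability is taken for granted.

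\section{Scenario optimization with adaptive sampling}\label{sec:setup}
\subsection{Problem set-up}
The agents choose $x$ in a known set $X\subset\R^n$, with known cost $f=\sum_{i=1}^m f_i$. Agent $i$ requires $x\in X_i(\delta)$, where $\delta$ has an unknown distribution $\Pp$. Its violation probability is
\[
V_i(x)=\Pp\{\delta:\ x\notin X_i(\delta)\}.
\]

\begin{assumption}\label{ass:convex}
[Convexity] $X$ is compact and convex, $f:\R^n\to\R$ is convex, and each $X_i(\delta)$ is closed and convex.
\end{assumption}

\begin{assumption}\label{ass:feas}
[Robust feasibility] Some $x\in X$ satisfies $V_i(x)=0$ for all $i$.
\end{assumption}

By Fatou's lemma each $V_i$ is lower semicontinuous. Hence
\[
J^*=\min\{f(x):\ x\in X,\ V_i(x)=0\text{ for all }i\}
\]
is attained. It is no larger than the optimal value obtained by enforcing the constraints for every $\delta$.

When agent $i$ \emph{draws a scenario}, it observes the set $X_i(\delta)$ for a new, independent $\delta$. It learns nothing else about $\delta$, so the draw cannot be reused for another agent's constraint. A \emph{scheme} decides, from past observations and internal randomness, which agent draws next and when to stop. It then returns $\hat x\in X$. The scheme is \emph{$(\eps,\beta)$-valid} for a class of problems if, for every problem in the class, with probability at least $1-\beta$,
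\begin{equation}\label{eq:valid}
f(\hat x)\le J^*\quad\text{and}\quad V_i(\hat x)\le\eps,\quad i=1,\dots,m.
\end{equation}

\subsection{A doubling algorithm}
The algorithm will be used on two different spaces, so we state it for a general set $Z$. Agent $i$ can draw independent copies of a random set $C_i\subseteq Z$. In the first application, $Z=X$ and $C_i=X\cap X_i(\delta)$.

The inputs are positive integers $T,d,\Lambda,N_0$ and a level $\gamma\in(0,1)$. We set
\[
M=\lceil 2\Lambda^2/\gamma\rceil,\qquad \bar N=2Td\Lambda/\gamma,
\]
and require $N_0\ge M$.

\begin{algorithm}[t]
\caption{Local doubling}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent $i$ draws a training list $S_i$ of $N_0$ sets and a validation list of $M$ sets, and puts $R_i=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Using the training lists only, select $z(t)\in Z$ that belongs to every training set. Halt if there is none.
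\FOR{each agent $i$ with $|S_i|<\bar N$}
\IF{some validation set of $i$ excludes $z(t)$}
\STATE Add $t$ to $R_i$, double $S_i$ with new draws, and replace the validation list by $M$ new draws.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that agent $i$ \emph{rejects} round $t$ if $t\in R_i$, and \emph{accepts} it otherwise. A validation list is kept until it causes a rejection. This matters, because a new list in every round would cost $mTM$ draws. Each sampling decision uses only the agent's own data and the common point $z(t)$.

\subsection{A further structural assumption}
The main result uses the following condition.

\begin{assumption}\label{ass:poly}
[Polynomial description] There are known integers $p,q\ge1$ such that, for all $i$ and $\delta$, membership of $x$ in $X_i(\delta)$ is determined by the signs of at most $p$ polynomials in $x$, each of degree at most $q$.
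\end{assumption}

The dependence on $\delta$ is arbitrary, and nothing more is asked of $X$ or $f$. For example, a $k\times k$ linear matrix inequality has $p=q=k$, by the signs of the coefficients of its characteristic polynomial.

Given $\eps,\beta\in(0,1)$, we take
\begin{equation}\label{eq:Lambda}
\Lambda=\Big\lceil C\log\frac{2mnpq}{\eps\beta}\Big\rceil,
\end{equation}
where $C$ is a sufficiently large absolute constant. When Assumption~\ref{ass:poly} is not imposed, we put $p=q=1$ in \eqref{eq:Lambda}.

\subsection{Statement of the main results}

\begin{thm}\label{thm:general}
For problems satisfying Assumptions~\ref{ass:convex} and~\ref{ass:feas}, there is an $(\eps,\beta)$-valid scheme whose expected total number of scenarios is
\[
O\big((n^2\Lambda^4+m\Lambda^2)/\eps\big).
\]
\end{thm}

\begin{thm}\label{thm:main}
For problems satisfying Assumptions~\ref{ass:convex}--\ref{ass:poly}, there is an $(\eps,\beta)$-valid scheme whose expected total number of scenarios is
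\[
O\big((n\sqrt m\,\Lambda^3+m\Lambda^6)/\eps\big).
\]
\end{thm}

Both proofs are given in Section~\ref{sec:analysis}.

\begin{remark}[Implementation]
Both schemes return a convex combination of solutions of ordinary scenario programs with private data. Theorem~\ref{thm:general} uses a lexicographic tie-break. Theorem~\ref{thm:main} allows any minimizer, including the limit of the proximal algorithm of \cite{MFGP} when its convergence assumptions hold. It also requires the agents to solve auxiliary feasibility problems in $\lceil\sqrt m\rceil$ weights. We treat all these problems as solved exactly and do not bound computation or communication. The logarithmic factors are not optimized, so the savings are asymptotic.
\end{remark}

\section{Limits on the number of scenarios}\label{sec:lower}
In this section $\eps\le1/8$ and $\beta\le1/4$. A scheme may send all observations to a central processor. In every example $\delta$ has one independent component per agent.

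\subsection{Elementary bounds and fixed sample sizes}

\begin{proposition}\label{prop:basic}
Consider a scheme that is $(\eps,\beta)$-valid for all problems satisfying Assumptions~\ref{ass:convex}--\ref{ass:poly} with $p=q=1$.
\begin{enumerate}
\item For each $i$, there is a problem on which agent $i$ draws more than $n/(160\eps)$ scenarios in expectation. In particular, sample sizes fixed in advance must total more than $mn/(160\eps)$.
\item On some problem, the expected total is at least $m/(4\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $X=[-1,1]^n$ and $f=0$, and choose $s\in\{-1,1\}^n$ uniformly. With probability $8\eps$, the constraint of agent $i$ is $s_kx_k\ge1$ for a uniform index $k$. Otherwise it is vacuous, as are the constraints of all other agents.

Suppose agent $i$ draws at most $n/(160\eps)$ scenarios in expectation. By Markov's inequality, at least $n/2$ signs remain unseen with probability at least $9/10$. Given the observations, those signs are independent and uniform. With conditional probability at least $1/2$, therefore, $\hat x$ violates at least half of their constraints, and $V_i(\hat x)\ge2\eps$. The failure probability is at least $9/20>\beta$, a contradiction.

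2) Let $X=[0,1]^n$ and $f(x)=x_1$. If all constraints are vacuous, then $\hat x_1=0$ with probability at least $3/4$. Let $\nu_i$ be the expected number of draws of agent $i$ on this problem. Now give agent $i$ the constraint $x_1\ge1$ with probability $2\eps$. Then $\hat x_1=0$ with probability at most $1/4$. The two runs can be coupled to differ with probability at most $2\eps\nu_i$. Hence $\nu_i\ge1/(4\eps)$ for every $i$.
\end{proof}

\subsection{A lower bound for adaptive schemes}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property for all $m,n\ge1$, $\eps\le1/8$ and $\beta\le1/4$. Any scheme that is $(\eps,\beta)$-valid for all problems satisfying Assumptions~\ref{ass:convex} and~\ref{ass:feas} draws, on some such problem, at least $c(n\sqrt m+m)/\eps$ scenarios in expectation.
\end{thm}

We arrange the agents in $\sqrt m$ rows. Each row has one special agent, which cannot be recognized from a small sample, and every acceptable decision reveals which agent it is. Hiding one special agent occupies order $n$ variables. The difficulty is to fit all rows into the same $n$ variables while keeping the constraints convex. We do this by letting each row reuse the variables of the previous one at a finer scale.

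\begin{proof}
If $m<64$ or $\sqrt m>n/4$, then $n\sqrt m\le\max\{8n,4m\}$ and Proposition~\ref{prop:basic} suffices. Otherwise put
\[
w=\lfloor\sqrt m\rfloor\ge8,\qquad L=\lfloor n/(2w)\rfloor-1\ge1.
\]
By the second part of Proposition~\ref{prop:basic}, it is enough to prove the bound $nw/(256\eps)$.

\emph{Step 1: variables and keys.} We use $w^2$ agents, indexed by a row $r$ and a position $i$, both in $\{1,\dots,w\}$. The other agents have vacuous constraints, and $f=0$. A point of $X$ consists of blocks $\xi_1,\dots,\xi_{2w}\in[0,1]^L$ and points $y_1,\dots,y_w$ of the closed unit disc in $\R^2$. This takes $2w(L+1)\le n$ variables. Any remaining variables are fixed at zero.

Let $h$ be the reciprocal of a large integer, and set $\tau=(\sqrt L+1)h$. Divide $[0,1]^L$ into cubic cells of side $h$. A \emph{key} is a tuple $\kappa=(j,g_1,\dots,g_w)$, where $j$ is a position and each $g_i$ is the lower corner of a cell. There are finitely many keys. Assign them distinct points $Y(\kappa)$ of the unit circle.

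A sequence of keys $\kappa_r=(j_r,g_{r,1},\dots,g_{r,w})$ defines affine functions $u_{r,i}$ of $\xi$, by $u_{1,i}=\xi_i$ and
\begin{equation}\label{eq:zoom}
u_{r+1,i}=\begin{cases}(u_{r,i}-g_{r,i})/h,& i\ne j_r,\\ \xi_{w+r},& i=j_r.\end{cases}
\end{equation}
The function $u_{r,i}$ depends only on $\kappa_1,\dots,\kappa_{r-1}$.

For a triple $(a,a',b)\in\R^L\times\R^2\times\R$, consider the points of $X$ that satisfy
\begin{equation}\label{eq:piece}
y_\ell=Y(\kappa_\ell)\ \ (\ell<r),\qquad a^\top u_{r,i}+h^2a'^\top y_r\le b.
\end{equation}
Let $X_{r,i}(a,a',b)$ be the convex hull of the union of these sets over all $\kappa_1,\dots,\kappa_{r-1}$. It is compact and convex. Each $Y(\kappa)$ is an extreme point of the disc. Consequently, a point of $X$ with $y_\ell=Y(\kappa_\ell)$ for all $\ell<r$ belongs to the hull if and only if it satisfies \eqref{eq:piece} with those same keys.

\emph{Step 2: a random problem.} Independently, choose uniform positions $j_r^*$ and uniform vectors $\sigma_{r,i}\in[0,1]^L$. Let $g^*_{r,i}$ be the lower corner of the cell of $\sigma_{r,i}$, and let $\kappa_r^*=(j_r^*,g^*_{r,1},\dots,g^*_{r,w})$.

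A scenario of agent $(r,i)$ is vacuous with probability $1-4\eps$. Otherwise it is \emph{informative} and equals $X_{r,i}(a,a',b)$, where $(a,a')$ is uniform on the unit sphere of $\R^{L+2}$ and
\[
b=\begin{cases}a^\top\sigma_{r,i}+h^2a'^\top Y(\kappa_r^*),& i=j_r^*\ \text{(special)},\\ a^\top\sigma_{r,i}+\tau,& i\ne j_r^*\ \text{(ordinary)}.\end{cases}
\]
We reveal the triple $(a,a',b)$ to the scheme, which can only help it. The observations of different rows are independent.

\emph{Step 3: robust feasibility.} Take $y_r=Y(\kappa_r^*)$ for all $r$. Starting from $u_{w+1,i}=0$, define values backwards by
\[
u_{r,j_r^*}=\sigma_{r,j_r^*},\qquad u_{r,i}=g^*_{r,i}+hu_{r+1,i}\quad(i\ne j_r^*).
\]
All these values lie in $[0,1]^L$. They are realized in \eqref{eq:zoom} by $\xi_i=u_{1,i}$ and $\xi_{w+r}=u_{r+1,j_r^*}$. At this point the inequalities of the special agents hold with equality. Those of the ordinary agents hold because $\|u_{r,i}-\sigma_{r,i}\|\le\sqrt Lh$ and $\sqrt Lh+h^2\le\tau$.

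\emph{Step 4: a successful output reveals the keys.} Suppose that all violation probabilities of $x$ are at most $\eps$. Assume inductively that $y_\ell=Y(\kappa_\ell^*)$ for $\ell<r$. By Step 1, an informative scenario of agent $(r,j_r^*)$ is violated exactly when
\[
a^\top(u_{r,j_r^*}-\sigma_{r,j_r^*})+h^2a'^\top\big(y_r-Y(\kappa_r^*)\big)>0.
\]
If $y_r\ne Y(\kappa_r^*)$, this has probability $1/2$, and the agent's violation probability is $2\eps$. Hence $y_r=Y(\kappa_r^*)$. Thus $x$ determines every $j_r^*$.

\emph{Step 5: $L$ informative scenarios do not reveal a special agent.} Fix $r$. Condition on $j_r^*$ and on the vectors $\sigma_{r,i}$ of the ordinary agents, and write $\sigma=\sigma_{r,j_r^*}$. Let the rows of $A$ and $A'$ be the vectors $a$ and $a'$ of the first $L$ informative scenarios. The matrix $A$ is almost surely invertible. For an ordinary and for a special agent, the vectors of right-hand sides are respectively
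\[
A(\sigma+\tau A^{-1}\mathbf 1)\quad\text{and}\quad A\big(\sigma+h^2A^{-1}A'Y(\kappa_r^*)\big).
\]
Translating the uniform law on a cube of side $s$ by a vector $e$ changes it by at most $\|e\|_1/s$ in total variation. Apply this to the unit cube in the first expression. In the second, apply it to each cell, on which $\kappa_r^*$ is constant. The two laws of the first $L$ triples are then at distance at most
\[
\E\min\{1,\ L\|A^{-1}\|(\tau+h)\}.
\]
This tends to zero with $h$, by dominated convergence. Fix $h$ so that it is at most $1/8$.

\emph{Step 6: counting draws.} Call an agent \emph{opened} once it makes its $(L+1)$st informative draw. Let $O_r$ be the number of opened agents in row $r$, and put $k=\lfloor w/4\rfloor$.

Consider a reference run in which all agents of row $r$ produce ordinary data, and the other rows are unchanged. This run is independent of $j_r^*$. Let $G$ contain the first $k$ positions that it opens in row $r$, or all of them if there are fewer. Add to $G$ the position encoded by $y_r$ in its output, if there is one. Then
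\[
\Pr\{j_r^*\in G\}\le(k+1)/w\le3/8.
\]
By Step 5, the real and reference runs can be coupled so that, with probability at least $7/8$, they agree until the special agent is opened.

Suppose that they so agree, that the real run succeeds, and that $O_r\le k$. If the special agent is opened, it is among the first $k$ in both runs. If it is not, the outputs coincide and Step 4 applies. In both cases $j_r^*\in G$. Therefore
\[
\Pr\{O_r>k\}\ge\tfrac34-\tfrac38-\tfrac18=\tfrac14,
\]
and $\E O_r\ge w/16$.

Each draw is informative with probability $4\eps$, independently of the past. Summing over the rows, the expected number of draws is at least
\[
\frac{w^2(L+1)}{64\eps}\ge\frac{nw}{256\eps}.
\]
Some realization of the random problem attains this average.
\end{proof}

\section{Analysis and proofs of Theorems~\ref{thm:general} and~\ref{thm:main}}\label{sec:analysis}
\subsection{Preparatory results}
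We use Helly's theorem, Hoeffding's inequality, and Ville's inequality. The last says that a non-negative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$. We also use four other published facts.
\begin{enumerate}
\item[F1.] Any $s\ge1$ real polynomials of degree at most $q$ in $d$ variables have at most $(22qs)^d$ sign vectors in $\{-,0,+\}^s$ \cite{War68,GJ95}.
\item[F2.] Suppose a class of events induces at most $\Pi$ subsets on any $Q$ points. For $Q$ independent samples, some event has empirical frequency more than $\eta$ away from its probability with probability at most $8\Pi e^{-Q\eta^2/32}$ \cite[Theorem 12.5]{DGL96}.
\item[F3.] Let $F_1,\dots,F_T$ be closed subsets of a simplex with $T$ vertices. If the face spanned by each set $I$ of vertices is covered by $\bigcup_{t\in I}F_t$, then $\bigcap_tF_t\ne\emptyset$ \cite{KKM29}.
\item[F4.] Call $G\subseteq\R_+^T$ \emph{max-convex} if $\max(\alpha,\lambda\alpha')\in G$ for all $\alpha,\alpha'\in G$ and $\lambda\in[0,1]$. A finite family of max-convex sets has a common point if every $T+1$ or fewer of them do \cite{GM10}.
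\end{enumerate}

\subsubsection{Risk under adaptive sample sizes}
Consider Algorithm~\ref{alg} on a general $Z$, and write $v_i(z)=\Pr\{z\notin C_i\}$. Put
\[
B=m(N_0+2\bar N+\Lambda M),\qquad Q=\lceil200B^2d\Lambda\rceil.
\]
We call the set-up \emph{admissible} if
\begin{equation}\label{eq:adm}
\Lambda\ge12,\qquad 8\Lambda B\le\beta e^{\Lambda/4},
\end{equation}
and one of the following holds.
\begin{enumerate}
\item[(a)] On any $mQ$ of the possible sets, the points of $Z$ have at most $e^{d\Lambda/4}$ membership patterns.
\item[(b)] Step 3 applies a fixed selection rule to the combined training list. The rule gives the same point on some sublist of length at most $d$, and $mQ+1\le e^{\Lambda/4}$.
\end{enumerate}
By \eqref{eq:adm}, $\lceil\log_2\bar N\rceil\le\Lambda-1$. Every run therefore has
\begin{equation}\label{eq:rej}
|R_i|\le\Lambda-1,\qquad i=1,\dots,m,
\end{equation}
and makes at most $B$ draws.

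In each application below, all parameters are bounded by a fixed power of $2mnpq\Lambda/(\eps\beta)$. So is the $d$th root of the number of patterns, when (a) is used. The inequalities required for admissibility then hold once $C$ in \eqref{eq:Lambda} is large enough.

\begin{lemma}\label{lem:net}
In an admissible set-up, with probability at least $1-e^{-\Lambda/2}$, the point $z=z(t)$ satisfies
\begin{equation}\label{eq:net}
\sum_{i=1}^m|S_i|\,v_i(z)\le d\Lambda
\end{equation}
at step 3 of every round. Under (a), the same event gives \eqref{eq:net} for every $z$ that belongs to all current training sets.
\end{lemma}

The right-hand side has no term proportional to $m$, although all $m$ sample sizes depend on the data.

\subsubsection{Accepted points and the number of draws}

\begin{lemma}\label{lem:alg}
In an admissible set-up, with probability at least $1-\beta/4$, the conclusion of Lemma~\ref{lem:net} holds and, for every $i$,
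\begin{equation}\label{eq:accept}
\Pr\{C_i\text{ contains all points accepted by }i\}\ge1-\gamma,
\end{equation}
where $C_i$ is a new draw. The expected total number of draws is at most
\begin{equation}\label{eq:cost}
2mN_0+4TMd\Lambda+1.
\end{equation}
\end{lemma}

Both lemmas are proved in the Appendix. If the algorithm halts early, they refer to the completed rounds.

\subsection{Arbitrary convex constraints}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg} on $Z=X$ with
\[
d=n,\quad\gamma=\eps,\quad N_0=M,\quad T=(n+1)\Lambda+1.
\]
Select the lexicographically smallest minimizer $x(t)$ of $f$ over the training constraints. A point attaining $J^*$ almost surely satisfies these constraints. Hence the algorithm does not halt early, and $f(x(t))\le J^*$.

The points of $X$ that strictly precede $x(t)$, in the order given by cost and then by coordinates, form a convex set. It misses the intersection of the training sets, which is non-empty. By Helly's theorem, it misses the intersection of at most $n$ of them. Thus (b) holds.

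Consider the sets $\co\{x(t):t\notin R\}$, for all $R\subseteq\{1,\dots,T\}$ with $|R|\le\Lambda$. Any $n+1$ of them share one of the points $x(t)$, since $T>(n+1)\Lambda$. By Helly's theorem they all have a common point $\hat x$, which the scheme returns.

Convexity gives $f(\hat x)\le J^*$. By \eqref{eq:rej}, $\hat x$ is a convex combination of the points accepted by agent $i$. So \eqref{eq:accept} gives $V_i(\hat x)\le\eps$. The number of scenarios follows from \eqref{eq:cost}.
\end{proof}

\subsection{Constraints with a polynomial description}
We now use only $\lceil\sqrt m\rceil$ rounds. The convex hulls in the previous proof need no longer intersect, so a different argument is required.

\subsubsection{Generating the candidates}
Put
\[
T=\lceil\sqrt m\rceil,\qquad H=\lceil4\Lambda^2/\eps\rceil.
\]
In the \emph{first stage}, run Algorithm~\ref{alg} on $Z=X$ for $T$ rounds, with $d=n$, $\gamma=\eps/2$ and
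\[
N_0=\max\{H,\lceil64n\Lambda H/T\rceil\}.
\]
Select any minimizer $x(t)$ of $f$ over the training constraints. As before, almost surely all rounds are completed and $f(x(t))\le J^*$. By F1 there are at most $(22qpmQ)^n$ patterns, so (a) holds.

Call $\delta$ \emph{clean for $i$} if $x(t)\in X_i(\delta)$ for every $t\notin R_i$. On the event of Lemma~\ref{lem:alg},
\begin{equation}\label{eq:clean}
\Pp\{\delta\text{ is not clean for }i\}\le\eps/2.
\end{equation}
Every convex combination of the $x(t)$ satisfies the initial training constraints. Applying \eqref{eq:net} in round 1 therefore gives, on the same event,
\begin{equation}\label{eq:hull}
\sum_{i=1}^mV_i(x)\le\frac{T}{64H},\qquad x\in\co\{x(1),\dots,x(T)\}.
\end{equation}

It is convenient to use unnormalized weights. Write $\tilde x_t=(x(t),1)$, and define the closed convex cone
\[
K_i(\delta)=\{\lambda(x,1):\ \lambda\ge0,\ x\in X\cap X_i(\delta)\}\cup\{0\}.
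\]
For $\alpha\in\R_+^T$ and $t\in R_i$, let
\begin{align*}
\psi_i(\alpha)&=\sum_{s\notin R_i}\alpha_s\tilde x_s,\\
\phi_{i,t}(\alpha)&=\Lambda\alpha_t\tilde x_t+\psi_i(\alpha),\\
W_{i,t}(\alpha)&=\Pp\{\delta\text{ is clean for }i,\ \phi_{i,t}(\alpha)\notin K_i(\delta)\}.
\end{align*}
Thus $W_{i,t}$ measures the harm done by one rejected point, with its weight multiplied by $\Lambda$, when it is mixed with the accepted points.

For $\alpha\ne0$, put $x_\alpha=\sum_t\alpha_tx(t)/\sum_t\alpha_t$. We have
\[
\sum_{t=1}^T\alpha_t\tilde x_t=\frac1\Lambda\sum_{t\in R_i}\phi_{i,t}(\alpha)+\Big(1-\frac{|R_i|}{\Lambda}\Big)\psi_i(\alpha).
\]
The coefficients are non-negative by \eqref{eq:rej}, and $\psi_i(\alpha)\in K_i(\delta)$ whenever $\delta$ is clean for $i$. Together with \eqref{eq:clean}, this gives
\begin{equation}\label{eq:split}
V_i(x_\alpha)\le\frac\eps2+\sum_{t\in R_i}W_{i,t}(\alpha).
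\end{equation}

\subsubsection{Existence of good weights}

\begin{lemma}\label{lem:sum}
If \eqref{eq:hull} holds, then for every $\alpha\in\R_+^T$,
\[
\sum_{i=1}^m\sum_{t\in R_i}W_{i,t}(\alpha)\le\frac{\Lambda T}{8H}.
\]
\end{lemma}

\begin{proof}
Let $I$ contain each index in $\{1,\dots,T\}$ independently with probability $1/(4\Lambda)$, and put $\zeta_I=\sum_{s\in I}\alpha_s\tilde x_s$.

Fix $i$, an index $t\in R_i$, and a $\delta$ that is clean for $i$ and has $\phi_{i,t}(\alpha)\notin K_i(\delta)$. By separation, there is a linear functional $\ell$, non-negative on $K_i(\delta)$, with
\[
\Lambda\alpha_t\ell(\tilde x_t)+\ell(\psi_i(\alpha))<0.
\]
Since $\delta$ is clean, $\ell(\tilde x_s)\ge0$ for $s\notin R_i$. Consider the two independent events
\[
I\cap R_i=\{t\},\qquad \sum_{s\in I\setminus R_i}\alpha_s\ell(\tilde x_s)\le\frac{\ell(\psi_i(\alpha))}{\Lambda}.
\]
The first has probability at least $3/(16\Lambda)$, by \eqref{eq:rej}. The second has probability at least $3/4$, by Markov's inequality. They occur together with probability at least $1/(8\Lambda)$. In that case $\ell(\zeta_I)<0$, so $\zeta_I\notin K_i(\delta)$.

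For fixed $i$ and $\delta$, the events obtained for different $t$ are disjoint. Summing over $t$, integrating over $\delta$ and summing over $i$ yields
\[
\frac1{8\Lambda}\sum_i\sum_{t\in R_i}W_{i,t}(\alpha)\le\E_I\sum_i\Pp\{\zeta_I\notin K_i(\delta)\}.
\]
The vector $\zeta_I$ is either zero or a positive multiple of $(x,1)$, with $x$ as in \eqref{eq:hull}. So the right-hand side is at most $T/(64H)$.
\end{proof}

The next result shows that this total can be divided evenly among the $T$ candidates. It is the source of the factor $\sqrt m$.

\begin{proposition}\label{prop:kkm}
If \eqref{eq:hull} holds, there is a non-zero $\alpha^*\in\R_+^T$ such that $W_{i,t}(\alpha^*)\le\Lambda/(8H)$ for all $i$ and all $t\in R_i$.
\end{proposition}

\begin{proof}
In the simplex $\Sigma=\{\alpha\in\R_+^T:\sum_t\alpha_t=1\}$, define
\[
U_t=\Big\{\alpha\in\Sigma:\ \sum_{i:\,t\in R_i}W_{i,t}(\alpha)>\frac{\Lambda}{8H}\Big\}.
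\]
The cones are closed, so each $W_{i,t}$ is lower semicontinuous by Fatou's lemma. Thus $U_t$ is open in $\Sigma$. If $\alpha_t=0$, then $\phi_{i,t}(\alpha)=\psi_i(\alpha)$ and $W_{i,t}(\alpha)=0$. Hence $\alpha_t>0$ on $U_t$.

Suppose that the sets $U_t$ cover $\Sigma$. By compactness, there are closed sets $F_t\subseteq U_t$ that still cover it. The face spanned by a set $I$ of vertices meets no $F_t$ with $t\notin I$. It is therefore covered by those with $t\in I$. By F3, some $\alpha$ belongs to every $U_t$. Adding the $T$ inequalities contradicts Lemma~\ref{lem:sum}. So some $\alpha^*\in\Sigma$ belongs to no $U_t$.
\end{proof}

\subsubsection{Finding good weights}
The weights $\alpha^*$ depend on the unknown distribution. A uniform estimate of $W_{i,t}$ would cost about $T/\eps$ scenarios per agent, which is too many when $m$ is large. We avoid this by running Algorithm~\ref{alg} again, on
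\[
Z=\{\alpha\in\R_+^T:\ \max_t\alpha_t=1\}.
\]
To make one draw in this \emph{second stage}, agent $i$ takes a batch of $H$ new scenarios. A vector $\alpha\in\R_+^T$ \emph{passes} the batch if, for each $t\in R_i$, fewer than $\Lambda$ of its scenarios are clean for $i$ and have $\phi_{i,t}(\alpha)\notin K_i(\delta)$. The random set $C_i$ consists of the vectors in $Z$ that pass. Throughout, $R_i$ refers to the first stage.

\begin{lemma}\label{lem:batch}
The sets $C_i$ have the following properties.
\begin{enumerate}
\item Each $C_i$ is max-convex.
\item If $\alpha\in Z$ and $W_{i,t}(\alpha)\le\Lambda/(8H)$ for all $t\in R_i$, then $\Pr\{\alpha\notin C_i\}\le\Lambda e^{-\Lambda}$.
\item If $\Pr\{\alpha\in C_i\}\ge1/2$, then $W_{i,t}(\alpha)\le\eps/(2\Lambda)$ for all $t\in R_i$.
\item On any $k$ such sets, the points of $Z$ have at most $(22q\Lambda(Hp+1)k)^T$ membership patterns.
\end{enumerate}
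\end{lemma}

\begin{proof}
1) The set $Z$ is max-convex, and passing is preserved under non-negative scaling. It remains to show that $\alpha''=\max(\alpha,\alpha')$ passes when $\alpha$ and $\alpha'$ do. Fix $t\in R_i$, and suppose by symmetry that $\alpha''_t=\alpha_t$. Then
\[
\phi_{i,t}(\alpha'')-\phi_{i,t}(\alpha)=\psi_i(\alpha''-\alpha),
\]
which lies in $K_i(\delta)$ for every clean $\delta$. So every scenario counted against $\alpha''$ at index $t$ is also counted against $\alpha$.

2) The count at index $t$ is binomial with mean $\mu=HW_{i,t}(\alpha)\le\Lambda/8$. It reaches $\Lambda$ with probability at most $(e\mu/\Lambda)^\Lambda\le e^{-\Lambda}$. Now sum over $t\in R_i$.

3) If $\mu\ge2\Lambda$, Chebyshev's inequality shows that the count is below $\Lambda$ with probability at most $4/\mu<1/2$. Hence $W_{i,t}(\alpha)<2\Lambda/H\le\eps/(2\Lambda)$.

4) Write $\phi_{i,t}(\alpha)=(\xi,\lambda)$, which is linear in $\alpha$. If $\lambda=0$, this vector is zero. Otherwise $\xi/\lambda\in X$, and membership in $K_i(\delta)$ is determined by the signs of $\lambda^qg(\xi/\lambda)$, where $g$ ranges over the polynomials describing $X_i(\delta)$. One batch thus involves at most $\Lambda(Hp+1)$ polynomials in $\alpha$ of degree at most $q$. Apply F1.
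\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the first stage and condition on its outcome. Run the second stage with $d=T$, $\gamma=1/2$ and $N_0=M=4\Lambda^2$, for
\[
T'=(T+1)\Lambda+1
\]
rounds. Any point satisfying the training sets may be selected. The set-up is admissible by part 4 of Lemma~\ref{lem:batch}. If this stage halts early, return $x(1)$.

Otherwise, let $\alpha(1),\dots,\alpha(T')\in Z$ be the selected points. For every $R\subseteq\{1,\dots,T'\}$ with $|R|\le\Lambda$, take the smallest max-convex set containing $\{\alpha(k):k\notin R\}$. These sets lie in $Z$, and any $T+1$ of them share some $\alpha(k)$. By F4 they have a common point $\hat\alpha$. Return $\hat x=x_{\hat\alpha}$. By convexity, $f(\hat x)\le J^*$.

With probability at least $1-\beta/4$, the first stage satisfies \eqref{eq:clean} and \eqref{eq:hull}. Assume that it does, and rescale the vector $\alpha^*$ of Proposition~\ref{prop:kkm} so that it lies in $Z$. This does not change any $W_{i,t}$. The second stage makes at most $B$ draws, with $B$ computed from its own parameters. By part 2 of Lemma~\ref{lem:batch} and \eqref{eq:adm}, one of them excludes $\alpha^*$ with probability at most $B\Lambda e^{-\Lambda}\le\beta/8$. This bounds the probability of halting early.

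Except with a further probability $\beta/4$, \eqref{eq:accept} holds in the second stage. A new set $C_i$ then contains all points accepted by agent $i$ with probability at least $1/2$. Whenever it does, it contains $\hat\alpha$, by \eqref{eq:rej} and max-convexity. Part 3 of Lemma~\ref{lem:batch} and \eqref{eq:split} now give
\[
V_i(\hat x)\le\frac\eps2+\Lambda\frac{\eps}{2\Lambda}=\eps,\qquad i=1,\dots,m.
\]
The total failure probability is less than $\beta$.

It remains to count scenarios. By \eqref{eq:cost}, the first stage uses in expectation
\[
O\big(mH+mn\Lambda H/T+Tn\Lambda H\big)=O\Big(\frac{m\Lambda^2+n\sqrt m\Lambda^3}{\eps}\Big).
\]
For every outcome of the first stage, the second uses $O(m\Lambda^2+T^2\Lambda^4)=O(m\Lambda^4)$ batches in expectation. Each batch has $H$ scenarios, giving $O(m\Lambda^6/\eps)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Agents with unrelated constraints and private scenarios can reduce their data requirements by cooperating, provided that sample sizes are chosen adaptively. For robustly feasible convex programs with a polynomial description, the saving is a factor $\min\{\sqrt m,n\}$ up to logarithms, with no dependence on conditioning. For arbitrary convex constraints, no scheme can save more than this order. We attain it for that class, up to logarithms, when $m\ge n^2$.

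Theorems~\ref{thm:main} and~\ref{thm:lower} have the same rate but concern different classes, so two gaps remain when $m<n^2$. We do not know whether Assumption~\ref{ass:poly} can be removed from Theorem~\ref{thm:main}; the main obstacle is the bound \eqref{eq:hull} on a whole convex hull. Nor do we know whether linear programs admit the rate $(n+m)/\eps$. The results also do not cover the joint violation probability studied in \cite{MFGP,GFMCCP26}, or the communication cost of the second stage.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We first pass to a finite population, for the analysis only. Give agent $i$ a pool of $Q$ independent copies of $C_i$. Generate its training draws by reading the pool in an independent, uniformly random order. Since $Q\ge B$, the law of the algorithm is unchanged. Validation draws are independent of the pools and of their orders. Let $\hat v_i(z)$ be the fraction of pool $i$ that excludes $z$.

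Under (a), put $Z'=Z$. Under (b), let $Z'$ consist of the points selected from lists of at most $d$ pool elements. In both cases $Z'$ contains every $z(t)$, and it has at most $\Pi=e^{d\Lambda/4}$ membership patterns on the pools. We claim that, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:pool}
v_i(z)\le\hat v_i(z)+1/B\quad\text{for all }i\text{ and all }z\in Z'.
\end{equation}
Under (a), F2 bounds the failure probability by $8m\Pi e^{-Q/(32B^2)}\le e^{-\Lambda}$.

Under (b), fix the indices of the defining list. At least $Q-d$ members of pool $i$ are independent of the resulting point. Their violation frequency is at most $\hat v_i(z)+d/Q$, and $d/Q\le1/(2B)$. By Hoeffding's inequality, \eqref{eq:pool} fails for this list and this agent with probability at most $e^{-Q/(4B^2)}$. There are at most $m\Pi$ such pairs, which proves the claim.

Now condition on the pools and fix a pattern, represented by $z$. Let $i_k$ be the agent that makes the $k$th training draw. As long as no training draw has excluded $z$, all pool elements that exclude it remain available. So draw $k$ excludes $z$ with conditional probability at least $\hat v_{i_k}(z)$. Since $(1-v)e^v\le1$, the process
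\[
\mathbf 1\{\text{draws }1,\dots,k\text{ contain }z\}\,\exp\sum_{j\le k}\hat v_{i_j}(z)
\]
is a supermartingale. Apply Ville's inequality and a union bound over patterns. Except with probability $e^{-\Lambda/2-2}$, at all times, every $z\in Z'$ that belongs to all training sets satisfies
\[
\sum_i|S_i|\hat v_i(z)\le d\Lambda/4+\Lambda/2+2.
\]
By \eqref{eq:pool}, replacing $\hat v_i$ by $v_i$ adds at most $1$. The resulting bound is at most $d\Lambda$, because $\Lambda\ge12$. Finally, $e^{-\Lambda}+e^{-\Lambda/2-2}\le e^{-\Lambda/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Let the history record the training draws, the selected points and the outcomes of the tests, but not the validation sets themselves. An \emph{epoch} of agent $i$ is a period during which it uses one validation list. By \eqref{eq:rej}, each agent has at most $\Lambda$ epochs.

Within an epoch, let $u$ be the probability that a new $C_i$ excludes at least one point accepted so far in that epoch. Initially $u=0$. Given the history, the $M$ validation sets are independent copies of $C_i$, each conditioned to contain these points.

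If accepting the next point would change $u$ to $u'$, the test is passed with conditional probability $((1-u')/(1-u))^M$. Consider the process that equals $(1-u)^{-M}$ until a rejection, and zero afterwards. It is a supermartingale. By Ville's inequality, the epoch reaches $u>\gamma/(2\Lambda)$ with probability at most
\[
(1-\gamma/(2\Lambda))^M\le e^{-\Lambda}.
\]
Let $\mathcal G$ be the event that this happens in no epoch of any agent, and that the conclusion of Lemma~\ref{lem:net} holds. By \eqref{eq:adm},
\[
\Pr(\mathcal G^c)\le m\Lambda e^{-\Lambda}+e^{-\Lambda/2}\le\beta/(4B).
\]

On $\mathcal G$, a new $C_i$ excludes some point accepted after a test with probability at most $\gamma/2$. A point accepted without a test has $|S_i|\ge\bar N$, so \eqref{eq:net} gives $v_i(z(t))\le\gamma/(2T)$. These points together contribute at most $\gamma/2$. This proves \eqref{eq:accept}.

Initialization takes $m(N_0+M)\le2mN_0$ draws. A rejection by agent $i$ takes $|S_i|+M\le2|S_i|$ more. Let $\mathcal G_t$ be the event that round $t$ is reached, $z(t)$ satisfies \eqref{eq:net}, and all current values of $u$ are at most $1/2$. This event is determined by the history before the tests of round $t$. On $\mathcal G_t$, agent $i$ rejects with conditional probability at most
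\[
Mv_i(z(t))/(1-u)\le2Mv_i(z(t)).
\]
The expected number of draws made in round $t$ on $\mathcal G_t$ is therefore at most $4Md\Lambda$. On $\mathcal G$, the event $\mathcal G_t$ holds for every completed round. The complement of $\mathcal G$ contributes at most $B\Pr(\mathcal G^c)\le1$ to the expectation. Summing over the rounds proves \eqref{eq:cost}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CC06} G. C. Calafiore and M. C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{CG08} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{MFGP} K. Margellos, A. Falsone, S. Garatti, and M. Prandini, ``Distributed constrained optimization and consensus in uncertain networks via proximal minimization,'' arXiv:1603.02239, 2016.
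\bibitem{SFM13} G. Schildbach, L. Fagiano, and M. Morari, ``Randomized solutions to convex programs with multiple chance constraints,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{KML14} N. Kariotoglou, K. Margellos, and J. Lygeros, ``On the computational complexity and generalization properties of multi-stage and recursive scenario programs,'' arXiv:1412.4203, 2014.
\bibitem{FMPG20} A. Falsone, K. Margellos, M. Prandini, and S. Garatti, ``A scenario-based approach to multi-agent optimization with distributed information,'' in \emph{IFAC World Congress}, 2020.
\bibitem{GFMCCP26} S. Garatti, A. Falsone, L. Manieri, A. Car\`e, M. C. Campi, and M. Prandini, ``Scenario theory for multi-criteria data-driven decision making,'' arXiv:2604.00553, 2026.
\bibitem{BHPQ17} A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao, ``Collaborative PAC learning,'' in \emph{NeurIPS}, 2017.
\bibitem{CZZ18} J. Chen, Q. Zhang, and Y. Zhou, ``Tight bounds for collaborative PAC learning via multiplicative weights,'' in \emph{NeurIPS}, 2018.
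\bibitem{NZ18} H. L. Nguyen and L. Zakynthinou, ``Improved algorithms for collaborative PAC learning,'' in \emph{NeurIPS}, 2018.
\bibitem{KLMY19} D. Kane, R. Livni, S. Moran, and A. Yehudayoff, ``On communication complexity of classification problems,'' in \emph{COLT}, 2019.
\bibitem{BHMZ20} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' in \emph{COLT}, 2020.
\bibitem{Cla95} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{Ois07} Y. Oishi, ``Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{CDTVW16} M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan, and Q.-G. Wang, ``Sequential randomized algorithms for convex optimization in the presence of uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
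\bibitem{GZMGL16} S. Grammatico, X. Zhang, K. Margellos, P. Goulart, and J. Lygeros, ``A scenario approach for non-convex control design,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{ATC09} T. Alamo, R. Tempo, and E. F. Camacho, ``Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{GPW15} M. G\"o\"os, T. Pitassi, and T. Watson, ``Deterministic communication vs.\ partition number,'' in \emph{FOCS}, 2015.
\bibitem{War68} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{GJ95} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol. 18, 1995.
\bibitem{DGL96} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
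\bibitem{KKM29} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol. 14, 1929.
\bibitem{GM10} S. Gaubert and F. Meunier, ``Carath\'eodory, Helly and the others in the max-plus world,'' \emph{Discrete Comput. Geom.}, vol. 43, 2010.
\end{thebibliography}

\end{document}
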